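\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand{\avg}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\jet}{\operatorname{jet}}
\newcommand{\dist}{\operatorname{dist}}
\def\D{\Omega}
\def\p{\partial}
\def\PP{\mathbb{P}}
\def\bbR{\mathbb{R}}
\def\Th{\mathcal{T}_h}
\def\Eh{\mathcal{E}_h}
\def\bd{\mathbf{d}}
\def\bs{\mathbf{s}}
\def\bc{\mathbf{c}}

\begin{document}
\title{A Penalty-Robust BDDC Preconditioner for $C^0$ Interior Penalty Methods of Degree at Least Five on Triangular Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a BDDC preconditioner, with exact local solves, for the $C^0$ interior penalty method of degree $p$ for the clamped plate. The mesh is any shape regular planar triangulation. The subdomains may be jagged, provided that their boundaries are Jordan curves with a uniform Ahlfors constant and boundedly many interface arcs. For $p\ge5$ the condition number is at most $C(1+\ln(pH/h))^2$, where $H/h$ is the largest ratio of a subdomain diameter to the mesh size at one of its corners. The constant is independent of the degree, of mesh grading, of coefficient jumps between subdomains, of nearly singular vertices, and of the penalty parameters above the stability threshold. Infinite penalties are allowed, so the full space of $C^1$ piecewise polynomials is covered. The bound is sharp. For $p=2,3,4$ it holds with an extra factor equal to the largest penalty parameter, and for this preconditioner that factor cannot be removed.
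\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\D\subset\bbR^2$ be a bounded Lipschitz polygonal domain, let $f\in L_2(\D)$, and let $\rho>0$ be piecewise constant. The deflection of a clamped plate with stiffness $\rho$ is the function $u\in H^2_0(\D)$ that satisfies
\[
 \int_\D\rho\,\nabla^2u:\nabla^2v\,dx=\int_\D fv\,dx\qquad\forall\,v\in H_0^2(\D).
\]

Let $\Th$ be a conforming mesh of closed triangles, with $\rho=\rho_T$ constant on each triangle $T$, and let $\Eh$ be its set of edges. Let $V_h\subset H^1_0(\D)$ be the Lagrange space of degree $p\ge2$. The $C^0$ interior penalty method \cite{Engel,BS05} is the Galerkin method on $V_h$ for the form
\begin{align*}
 a_h(v,w)={}&\sum_{T\in\Th}\rho_T\int_T\nabla^2v:\nabla^2w\,dx
 +\sum_{e\in\Eh}\rho_e\eta_e\sigma_e\int_e\jump{\p_nv}\jump{\p_nw}\,ds\\
 &+\sum_{e\in\Eh}\rho_e\int_e\big(\avg{\p_n^2v}\jump{\p_nw}+\avg{\p_n^2w}\jump{\p_nv}\big)\,ds,
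 \qquad \sigma_e=\frac{p^2}{|e|}.
\end{align*}
Every edge carries a fixed unit normal $n$ and a penalty parameter $\eta_e$. If $n$ points from $T_-$ into $T_+$, then $\jump{g}=g_+-g_-$, $\avg{g}=(g_++g_-)/2$ and $\rho_e=2\rho_+\rho_-/(\rho_++\rho_-)$. On $\p\D$ the normal points outward, $\jump g=-g$, $\avg g=g$ and $\rho_e=\rho_T$.

Write $\|v\|_h^2$ for the first two sums in $a_h(v,v)$. The polynomial trace inequality \cite{Schwab} and the bound $\rho_e\le2\rho_\pm$ give a number $\eta_*\ge1$, depending only on the smallest angle of $\Th$, such that
\begin{equation}\label{eq:equiv}
 \tfrac12\|v\|_h^2\le a_h(v,v)\le\tfrac32\|v\|_h^2\qquad\forall\,v\in V_h
\end{equation}
whenever all $\eta_e\ge\eta_*$. We assume this throughout. For $p\ge5$ we also allow $\eta_e=\infty$. This means that the penalized quantity is required to vanish on $e$ and its term is omitted. If all penalties are infinite, we obtain the conforming method with $C^1$ piecewise polynomials of degree $p$.

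Brenner, Park, Sung and Wang \cite{BPSW} adapted the BDDC method of Dohrmann \cite{Dohrmann} to this discretization and stated the bound $C(1+\ln(H/h))^2$; see also \cite{BW}. Their setting is the $Q_2$ element on a quasi-uniform rectangular mesh with a fixed penalty, where the functions that are $C^1$ across the interface have explicit degrees of freedom. Polylogarithmic bounds in $H/h$ are also known for classical plate elements \cite{MT} and for tensor product splines \cite{Takacs}. For high degrees on triangles, Smears \cite{Smears} proved a bound of order $p^6$ for a nonoverlapping Schwarz method for discontinuous elements with a coarse space of fixed degree. Ainsworth and Parker \cite{AP21} proved a bound of order $\ln^3p$ for a substructuring method for conforming elements.

Here we ask for a bound that is polylogarithmic in both $p$ and $H/h$ and does not depend on the penalty. This matters because safe penalties are usually overestimates, and because penalization is a way to compute $C^1$ approximations with Lagrange elements; compare \cite{AP24,FNPS}. For second order problems one removes the dependence on the penalty by splitting off a conforming function and bounding the remainder by the jumps. That argument is not uniform for plates. The dimension of the $C^1$ space increases at a singular vertex, where four edges lie on two lines \cite{MS}. Near such a configuration a function can have small jumps and still be far from every $C^1$ piecewise polynomial. Stable local bases of the $C^1$ space are known for fixed $p\ge5$ \cite{DS}, but they do not control such functions, and their constants depend on $p$.

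Our main result is Theorem~\ref{thm:main}. For Jordan subdomains that satisfy Assumption~(A) below, with $\rho$ constant on each subdomain, it gives a preconditioner $B$ for the operator $A_h$ of $a_h$ with
\[
 \kappa(BA_h)\le C\big(1+\ln(pH/h)\big)^2
 \qquad\text{for all }p\ge5\text{ and all }\eta_e\in[\eta_*,\infty].
\]
Only the mesh size at subdomain corners enters. The constant depends only on the smallest angle and on the constant in (A). Theorem~\ref{thm:lower} shows that the bound is attained, and that five is the exact degree from which this preconditioner is uniform in the penalty.

The proof never splits off a conforming part. We multiply by a $C^1$ cutoff function of degree five and then lower the degree by an operation that acts on each edge separately. The new jump on an edge is then bounded by the old jump on the same edge, whatever the geometry at the vertices. Lowering the degree after a multiplication is a device used by Pavarino \cite{Pavarino} for second order problems on quadrilaterals. Our version rests on the polynomial lifting theorem of Ainsworth and Parker \cite{AP20}. The treatment of jagged subdomains follows the approach of \cite{KRW}.

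Section~\ref{sec:split} splits the energy into subdomain contributions, and Section~\ref{sec:bddc} defines the preconditioner. The degree reduction is constructed in Section~\ref{sec:degree}. Upper and lower bounds are proved in Sections~\ref{sec:cond} and~\ref{sec:lower}.

\section{A Subdomain Splitting}\label{sec:split}

Partition $\D$ into open subdomains $\D_1,\dots,\D_J$, $J\ge2$, each made of triangles and bounded by a Jordan curve. We assume that $\rho=\rho_j$ is constant on $\D_j$. A connected component $E$ of $\p\D_i\cap\p\D_j$, $i\ne j$, that is not a point is called an \emph{interface arc}, and its two endpoints are called \emph{corners}. The other points of $E$ lie in $\D$ and on no third subdomain boundary. The word \emph{edge} always refers to $\Eh$.

\medskip
\noindent\textbf{Assumption (A).} There is $K\ge1$ such that each $\p\D_j$ contains at most $K$ interface arcs, and any $x,y\in\p\D_j$ are joined by a subarc of $\p\D_j$ of diameter at most $K|x-y|$.
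\medskip

The second part is the Ahlfors condition. It does not limit the number of straight pieces of $\p\D_j$. The constants in $\lesssim$ and $\approx$ depend only on $K$ and the smallest angle of $\Th$. Let $H_j$ and $h_T$ be the diameters of $\D_j$ and $T$, let $h_z$ be the length of the shortest edge at a vertex $z$, and put
\[
 \Lambda=1+\max\{\ln(pH_j/h_z):\ z\text{ is a corner on }\p\D_j,\ 1\le j\le J\}.
\]

The Ahlfors condition makes $\D_j$ a uniform domain, with constants depending only on $K$ \cite{GH}. We use two consequences. First, by the extension theorem of Jones \cite{Jones} and the Poincar\'e inequality (see \cite{KRW}), every $V\in H^2(\D_j)$ has an extension in $H^2_{\rm loc}(\bbR^2)$ with
\begin{equation}\label{eq:ext}
 |V|_{H^2(\bbR^2)}\lesssim|V|_{H^2(\D_j)}.
\end{equation}
Second, any $x,y\in\overline\D_j$ are joined in $\overline\D_j$ by a path of length $\lesssim|x-y|$. Let $z\in\p\D_j$ be a corner and let $T\subset\overline\D_j$ be a triangle with $z\notin T$. Along such a path from $z$ to $T$, the hat function of $z$ and the sum of the three hat functions of $T$ both change by one. Hence $\dist(z,T)\gtrsim h_z+h_T$. It follows that the weight $r_z(x)=|x-z|+h_z$ satisfies
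\begin{equation}\label{eq:weight}
 h_T\lesssim\min_Tr_z\approx\max_Tr_z\qquad\text{for every triangle }T\subset\overline\D_j.
\end{equation}

To localize the penalty we add an unknown slope on the subdomain boundaries. Auxiliary interface unknowns were used for second order problems in \cite{DGS}. Let $\PP_q$ denote the polynomials of degree at most $q$. Let $X_j^q$ be the space of pairs $w=(v,\lambda)$, where $v$ is continuous and piecewise $\PP_q$ on $\overline\D_j$, and $\lambda|_e\in\PP_{q-1}(e)$ on each edge $e\subset\p\D_j$. No continuity is imposed on $\lambda$. The \emph{data} of $w$ on an edge $e\subset\p\D_j$ are $\gamma_ew=(v|_e,\lambda|_e)$, and $\gamma_Ew$ collects the data on an arc $E$. The \emph{defect} of $w$ on an edge $e\subset\overline\D_j$ is
\[
 \delta_ew=\lambda-\p_nv\quad\text{if }e\subset\p\D_j,\qquad
 \delta_ew=\jump{\p_nv}\quad\text{otherwise}.
\]
Define a symmetric bilinear form $b_j$ by
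\[
 b_j(w,w)=\rho_j\Big(\sum_{T\subset\overline\D_j}|v|_{H^2(T)}^2+\sum_{e\subset\overline\D_j}\eta_e\sigma_e\|\delta_ew\|_{L_2(e)}^2\Big).
\]
We write $|w|_j^2$ for the same expression with $\rho_j$ and all $\eta_e$ replaced by $1$. Thus $\rho_j|w|_j^2\le b_j(w,w)$.

Let $W_j\subset X^p_j$ consist of the pairs with $v=0$ on $\p\D_j\cap\p\D$, with $\lambda=0$ on the edges in $\p\D$, and with $\delta_ew=0$ wherever $\eta_e=\infty$. Put $W=\prod_jW_j$, $b=\sum_jb_j$, and
\[
 \widehat W=\{w\in W:\ \gamma_Ew_i=\gamma_Ew_j\text{ on every interface arc }E\subset\p\D_i\cap\p\D_j\}.
\]
Discarding the slopes defines a map $\Pi:\widehat W\to V_h$.

\begin{lemma}\label{lem:hybrid}
We have $\|\Pi w\|_h^2\le2b(w,w)$ for all $w\in\widehat W$. Every $v\in V_h$ equals $\Pi w$ for some $w\in\widehat W$ with $b(w,w)\le\|v\|_h^2$.
\end{lemma}

\begin{proof}
The two expressions differ only on interface edges. There the minimum over $\lambda$ of $\rho_i|\lambda-\p_nv_i|^2+\rho_j|\lambda-\p_nv_j|^2$ is $\frac12\rho_e\jump{\p_nv}^2$. It is attained by the polynomial $\lambda=(\rho_i\p_nv_i+\rho_j\p_nv_j)/(\rho_i+\rho_j)$.
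\end{proof}

\section{A BDDC Preconditioner}\label{sec:bddc}

For data $\bd=(d_0,d_1)$ on an edge with endpoint $z$, let
\[
 \jet_z\bd=\big(d_0(z),\,d_0'(z),\,d_0''(z),\,d_1(z),\,d_1'(z)\big),
\]
where primes denote derivatives with respect to arc length. For an interface arc $E\subset\p\D_j$, let $\jet_Ew_j\in\bbR^{10}$ consist of the jets of $\gamma_Ew_j$ at the two endpoints of $E$. These are the primal variables, and the partially assembled space is
\[
 \widetilde W=\{w\in W:\ \jet_Ew_i=\jet_Ew_j\text{ on every interface arc }E\subset\p\D_i\cap\p\D_j\}.
\]
If $w\in\widetilde W$ and $b(w,w)=0$, then each $v_j$ is linear and $\lambda_j=\p_nv_j$. The constraints make these linear functions coincide, and the boundary conditions make them vanish. So $b$ defines a symmetric positive definite operator $\widetilde A:\widetilde W\to\widetilde W'$.

We use the deluxe averaging of Dohrmann and Widlund \cite{DW}, in variational form. Let $W_{j,E}\subset W_j$ consist of the pairs whose data vanish on all edges of $\p\D_j$ that are not in $E$. The form $b_j$ is definite on this space. Given $w\in\widetilde W$ and $E\subset\p\D_i\cap\p\D_j$, call $(u_i,u_j)\in W_{i,E}\times W_{j,E}$ \emph{admissible} if
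\begin{equation}\label{eq:adm}
 \gamma_Eu_i-\gamma_Eu_j=\gamma_Ew_i-\gamma_Ew_j.
\end{equation}
Admissible pairs exist; this is shown in the proof of Theorem~\ref{thm:main}. Let $C_Ew\in W$ be the admissible pair that minimizes $b_i(u_i,u_i)+b_j(u_j,u_j)$, extended by zero to the other subdomains. Then
\[
 P_\Gamma w=w-\sum_EC_Ew
\]
is a linear projection of $\widetilde W$ onto $\widehat W$. The preconditioner $B:V_h'\to V_h$ is
\[
 B=R\,\widetilde A^{-1}R^t,\qquad R=\Pi P_\Gamma.
\]

\begin{remark}
As in any BDDC method, $\widetilde A^{-1}$ splits into independent subdomain solves and a coarse solve. The latter has at most ten unknowns per interface arc. For finite penalties, let $S_{j,E}$ be the block of the Schur complement of $b_j$ that belongs to the slopes and the inner nodes of $E$. The data of $C_Ew$ on the side of $\D_i$ are then $(S_{i,E}+S_{j,E})^{-1}S_{j,E}(\gamma_Ew_i-\gamma_Ew_j)$. Infinite penalties turn the local problems into equality constrained problems for the Lagrange coefficients and slopes. No basis of a $C^1$ space is needed.
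\end{remark}

\section{A Degree Reduction}\label{sec:degree}

In this section $p\ge5$. On an edge $e$ we use the scale invariant quantities
\begin{gather*}
 |g|_{1/2}^2=\int_e\int_e\frac{|g(s)-g(t)|^2}{|s-t|^2}\,ds\,dt,\qquad
 \|g\|_*=|g|_{1/2}+\|g\|_{L_\infty(e)},\\
 \|g\|_{00}^2=|g|_{1/2}^2+\int_e\frac{g(t)^2}{\dist(t,\p e)}\,dt.
\end{gather*}
For data $\bd=(d_0,d_1)$ we put $|\bd|_{1/2}=|d_0'|_{1/2}+|d_1|_{1/2}$, and we define $\|\bd\|_*$ and $\|\bd\|_{00}$ in the same way.

For $g\in\PP_{p+5}(e)$, the standard inverse inequalities \cite{Schwab} read
\begin{equation}\label{eq:inv}
 \|g'\|_{L_q(e)}\lesssim\sigma_e\|g\|_{L_q(e)}\quad(q=2,\infty),\qquad
 \|g\|_*\lesssim\sigma_e^{1/2}\|g\|_{L_2(e)}.
\end{equation}
We also need the two logarithmic estimates of \cite[Section~6]{BCMP} for such $g$:
\begin{align}
 \|g\|_*&\lesssim(\ln p)^{1/2}|g|_{1/2}&&\text{if $g$ vanishes at some point of $e$},\label{eq:log1}\\
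 \|g\|_{00}&\lesssim(\ln p)^{1/2}\|g\|_*&&\text{if $g$ vanishes at both ends of $e$}.\label{eq:log2}
\end{align}

\begin{lemma}\label{lem:1d}
There are linear projections $\pi_0$ of $\PP_{p+5}(e)$ onto $\PP_p(e)$ and $\pi_1$ of $\PP_{p+4}(e)$ onto $\PP_{p-1}(e)$ with the following properties. The data $\pi\bd=(\pi_0d_0,\pi_1d_1)$ have the same jets as $\bd$ at both ends of $e$, and
\[
 \|\bd-\pi\bd\|_{00}\lesssim|\bd|_{1/2},\qquad
 \|\pi_1d_1\|_{L_2(e)}\lesssim\|d_1\|_{L_2(e)}.
\]
\end{lemma}

\begin{proof}
By scaling we take $e=[-1,1]$. For $g\in\PP_m$, $m\ge2$, let $c_m(g)$ be $2^{-m}$ times the coefficient of $x^m$. The orthonormal Legendre polynomial of degree $m$ has leading coefficient $\approx2^m$. Hence $|c_m(g)|$ is comparable to the $L_2$ distance from $g$ to $\PP_{m-1}$, which is $\lesssim m^{-1/2}|g|_{1/2}$. Since $c_{m-1}(g')=2m\,c_m(g)$, we obtain for $m\ge3$
\begin{equation}\label{eq:coef}
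 |c_m(g)|\lesssim\min\big\{\|g\|_{L_2},\ m^{-1/2}|g|_{1/2},\ m^{-3/2}|g'|_{1/2}\big\}.
\end{equation}

Let $\mathsf T_l$ be the Chebyshev polynomials. For $k\in\{2,3\}$ and $m\ge2k$, let $\beta_{m,k}$ be the multiple of $(1-x^2)^k\mathsf T_{m-2k}(x)$ with $c_m(\beta_{m,k})=1$. The normalizing factor is bounded. From $|\mathsf T_l|\le1$, $(1-x^2)|\mathsf T_l'|\le l$ and $(1-x^2)|\mathsf T_l''|\le2l^2$ we get $\|\beta_{m,k}^{(i)}\|_{L_\infty}\lesssim m^i$ for $i=0,1,2$. The interpolation inequality $\|g\|_{00}^2\lesssim\|g\|_{L_2}\|g'\|_{L_2}$ on $H^1_0(e)$ now gives
\begin{equation}\label{eq:bubble}
 \|\beta_{m,k}\|_{L_2}\lesssim1,\qquad\|\beta_{m,k}\|_{00}\lesssim m^{1/2},\qquad\|\beta_{m,k}'\|_{00}\lesssim m^{3/2}.
\end{equation}

The map $g\mapsto g-c_m(g)\beta_{m,k}$ projects $\PP_m$ onto $\PP_{m-1}$ and preserves the derivatives of order less than $k$ at $\pm1$. Let $\pi_0$ be the composition of these maps for $k=3$ and $m=p+5,\dots,p+1$. This is possible because $p+1\ge6$. Let $\pi_1$ be the composition for $k=2$ and $m=p+4,\dots,p$. By \eqref{eq:coef} and \eqref{eq:bubble}, each step satisfies the asserted bounds, and there are only five steps.
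\end{proof}

The lifting theorem of Ainsworth and Parker \cite{AP20} (see also \cite{PS}) contains the following statement. For every $v\in\PP_p(T)$ there is $\tilde v\in\PP_p(T)$ with the same values and gradient as $v$ on $\p T$ such that
\begin{equation}\label{eq:AP}
 |\tilde v|_{H^2(T)}\lesssim|\nabla v|_{H^{1/2}(\p T)}.
\end{equation}
It is proved there on a reference triangle with full norms. Subtracting a linear function and applying an affine map gives \eqref{eq:AP}. For a polynomial $U$ on $T$ we write $\gamma_eU=(U|_e,\p_nU|_e)$.

\begin{lemma}\label{lem:lift}
Let $U$ be a polynomial on $T$. On each edge $e$ of $T$, let $\bd_e\in\PP_p(e)\times\PP_{p-1}(e)$ have the same jets as $\gamma_eU$ at both ends. Then some $u\in\PP_p(T)$ satisfies $\gamma_eu=\bd_e$ on all three edges and
\[
 |u|_{H^2(T)}\lesssim|U|_{H^2(T)}+\sum_{e\subset\p T}\|\bd_e-\gamma_eU\|_{00}.
\]
\end{lemma}

\begin{proof}
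The Argyris element of degree $p\ge5$ is unisolvent. So there is $v\in\PP_p(T)$ that has the same derivatives of order at most two as $U$ at the vertices, and that matches the two components of each $\bd_e$ at $p-5$ and $p-4$ inner points of $e$, respectively. Uniqueness of Hermite interpolation gives $\gamma_ev=\bd_e$.

On $e$, the tangential and normal components of $\nabla(v-U)$ are the two functions measured by $\|\bd_e-\gamma_eU\|_{00}$. The norm $\|\cdot\|_{00}$ controls the $H^{1/2}(\p T)$ seminorm of the extension by zero. The trace theorem gives $|\nabla U|_{H^{1/2}(\p T)}\lesssim|U|_{H^2(T)}$. Now apply \eqref{eq:AP} to $v$.
\end{proof}

\begin{lemma}\label{lem:reduce}
For each $Y=(U,\mu)\in X_j^{p+5}$ there is $y=(u,\lambda)\in X_j^p$ such that
\begin{enumerate}
\item[(i)] $\gamma_ey=\pi\gamma_eY$ on every edge $e\subset\p\D_j$;
\item[(ii)] $\delta_ey=\pi_1\delta_eY$ on every edge $e\subset\overline\D_j$;
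\item[(iii)] $|u|_{H^2(T)}\lesssim|U|_{H^2(T)}$ on every triangle $T\subset\overline\D_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
On each triangle apply Lemma~\ref{lem:lift} with $\bd_e=\pi\gamma_e(U|_T)$, and put $\lambda=\pi_1\mu$. Adjacent triangles receive the same trace $\pi_0(U|_e)$, so $u$ is continuous. Property (i) holds by construction, and (ii) holds because $\pi_1$ is linear. Property (iii) follows from Lemma~\ref{lem:1d} and $|\gamma_e(U|_T)|_{1/2}\lesssim|U|_{H^2(T)}$.
\end{proof}

\section{Condition Number Estimates}\label{sec:cond}

The map $R$ is onto by Lemma~\ref{lem:hybrid}. Hence $B$ is positive definite, and the usual identity $\langle B^{-1}v,v\rangle=\min_{Rw=v}b(w,w)$ gives
\begin{equation}\label{eq:eig}
\begin{aligned}
 \lambda_{\min}(BA_h)&=\min_{0\ne v\in V_h}\frac{a_h(v,v)}{\min\{b(w,w):w\in\widetilde W,\ Rw=v\}},\\
 \lambda_{\max}(BA_h)&=\max_{0\ne w\in\widetilde W}\frac{a_h(Rw,Rw)}{b(w,w)}.
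\end{aligned}
\end{equation}
We therefore need admissible pairs of small energy. They are built in the next three lemmas, in which $p\ge5$.

An \emph{Argyris quintic} is the $C^1$ piecewise quintic determined by its derivatives of order at most two at the vertices and its normal derivatives at the edge midpoints. Its data on an edge depend only on the degrees of freedom on that edge. We identify a $C^1$ piecewise polynomial $\phi$ with the pair $(\phi,\p_n\phi)$. For an Argyris quintic $\phi$ and $w=(v,\lambda)\in X_j^p$ we define
\begin{equation}\label{eq:prod}
 \phi w=(\phi v,\ \phi\lambda+v\,\p_n\phi)\in X_j^{p+5},
 \qquad\text{so that}\qquad\delta_e(\phi w)=\phi\,\delta_ew .
\end{equation}

\begin{lemma}\label{lem:hardy}
Let $w=(v,\lambda)\in X_j^p$, and let the edge $e\subset\p\D_j$ end at a corner $z$. Let $\ell$ be the linear function whose value, tangential derivative and normal derivative at $z$ are $v(z)$, $(v|_e)'(z)$ and $\lambda|_e(z)$. Then
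\begin{gather}
 \|\gamma_e(w-\ell)\|_*\lesssim(\ln p)^{1/2}|w|_j,\label{eq:endedge}\\
 \int_{\D_j}\big(r_z^{-2}|\nabla(v-\ell)|^2+r_z^{-4}|v-\ell|^2\big)\,dx\lesssim\Lambda^2|w|_j^2.\label{eq:hardy}
\end{gather}
\end{lemma}

\begin{proof}
Since $\lambda=\p_nv+\delta_ew$, the trace theorem and \eqref{eq:inv} give $|\gamma_e(w-\ell)|_{1/2}\lesssim|w|_j$. Both functions measured by this seminorm vanish at $z$, so \eqref{eq:log1} yields \eqref{eq:endedge}.

Next we replace $v$ by an $H^2$ function. Let $q_T$ be the linear interpolant of $v$ on $T$. With constants that do not involve $p$,
\[
 h_T^{-2}\|v-q_T\|_{L_2(T)}+h_T^{-1}|v-q_T|_{H^1(T)}+h_T^{-1/2}\|\nabla(v-q_T)\|_{L_2(\p T)}\lesssim|v|_{H^2(T)}.
\]
If $T,T'\subset\overline\D_j$ share an edge $e'$, it follows that
\[
 |\nabla q_T-\nabla q_{T'}|\lesssim|v|_{H^2(T)}+|v|_{H^2(T')}+|e'|^{-1/2}\|\delta_{e'}w\|_{L_2(e')}.
\]
Let $V$ be an Argyris quintic on $\D_j$ that takes its degrees of freedom at each vertex and midpoint from $q_T$ for one triangle $T\subset\overline\D_j$ containing that point. The triangles of $\D_j$ at a vertex are linked through common edges, because $\p\D_j$ is a Jordan curve. A scaling argument for the quintics $V-q_T$ therefore gives
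\begin{equation}\label{eq:enrich}
 \sum_{T\subset\overline\D_j}\sum_{m=0}^2h_T^{2m-4}\big(|V-q_T|_{H^m(T)}^2+|V-v|_{H^m(T)}^2\big)\lesssim|w|_j^2 .
\end{equation}
By \eqref{eq:weight} it suffices to prove \eqref{eq:hardy} with $V$ in place of $v$. Note that $V(z)=\ell(z)$. We extend $V$ by \eqref{eq:ext}, so that $|V|_{H^2(\bbR^2)}\lesssim|w|_j$.

Let $D_k$ be the disc with center $z$ and radius $t_k=2^kh_z$. Let $A_0=D_0$ and $A_k=D_k\setminus D_{k-1}$, and let $m_k$ be the mean of $\nabla V$ on $A_k$. The sets $A_0,\dots,A_L$ cover $\D_j$ for some $L\lesssim\Lambda$.

Let $T\subset\overline\D_j$ be the triangle containing $e$. The Poincar\'e inequality on a disc of radius $\approx h_z$ containing $T\cup D_0$, together with \eqref{eq:enrich}, gives $|m_0-\nabla q_T|\lesssim|w|_j$. By \eqref{eq:endedge},
\[
 |\nabla q_T-\nabla\ell|\le|e|^{-1/2}\big(\|\nabla(q_T-v)\|_{L_2(e)}+\|\nabla(v-\ell)\|_{L_2(e)}\big)\lesssim(\ln p)^{1/2}|w|_j .
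\]
Moreover $|m_{k+1}-m_k|\lesssim|V|_{H^2(A_k\cup A_{k+1})}$. The Cauchy--Schwarz inequality now gives $|m_k-\nabla\ell|\lesssim\Lambda^{1/2}|w|_j$ for $k\le L$. Using the Poincar\'e inequality on $A_0,\dots,A_k$ and summing a geometric series, we obtain
\[
 \|\nabla(V-\ell)\|_{L_2(D_k)}\lesssim t_k\Lambda^{1/2}|w|_j .
\]
Since $V-\ell$ vanishes at $z$, the Sobolev embedding on $D_k$ gives
\[
 \|V-\ell\|_{L_\infty(D_k)}\lesssim\|\nabla(V-\ell)\|_{L_2(D_k)}+t_k|V|_{H^2(D_k)}\lesssim t_k\Lambda^{1/2}|w|_j .
\]
We have $r_z\approx t_k$ on $A_k$. So each of the $L+1$ sets $A_k$ contributes $\lesssim\Lambda|w|_j^2$ to \eqref{eq:hardy}.
\end{proof}

Fix an interface arc $E$ with endpoints $z_1,z_2$. Let $\omega_k$ be the Argyris quintic with value $1$ at $z_k$ and all other degrees of freedom zero.

\begin{lemma}\label{lem:cutoff}
There are Argyris quintics $\vartheta_1,\vartheta_2$ on $\D$ with the following properties, for both subdomains $\D_j$ adjacent to $E$.
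\begin{enumerate}
\item[(i)] $\vartheta_1+\vartheta_2+\omega_1+\omega_2$ has the data $(1,0)$ on $E$.
\item[(ii)] $\vartheta_1$ and $\vartheta_2$ have zero data on the other edges of $\p\D_j$.
\item[(iii)] $|\nabla^m\vartheta_k|\lesssim r_{z_k}^{-m}$ on $\D_j$ for $m=0,1,2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d(x)=\min_k|x-z_k|$. Take a smooth, locally finite Whitney partition of unity $\{\phi\}$ on $\bbR^2\setminus\{z_1,z_2\}$ with bounded overlap and $|\nabla^m\phi|\lesssim d^{-m}$. Choose it so fine that each support has diameter at most $d(x)/(2K)$ for all its points $x$. Keep only those $\phi$ whose support meets $E$.

No such support meets $\p\D_j\setminus E$. Otherwise it would contain $x\in E$ and $y\in\p\D_j\setminus E$. Both subarcs from $x$ to $y$ contain an endpoint of $E$, so (A) would give $d(x)\le K|x-y|\le d(x)/2$.

Assign each retained $\phi$ to an endpoint $z_k$ that is nearest to some point of its support. Then $|x-z_k|\le2d(x)$ on that support. Let $\theta_k$ be the sum of the functions assigned to $z_k$. It vanishes near the other endpoint, is smooth away from $z_k$, and satisfies $|\nabla^m\theta_k|\lesssim|x-z_k|^{-m}$. Also $\theta_1+\theta_2=1$ near every inner point of $E$.

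Let $\vartheta_k$ have the Argyris degrees of freedom of $\theta_k$, except that those at $z_k$ are set to zero. Comparing degrees of freedom proves (i) and (ii). If $z_k\notin T$, then $|\nabla^m(\vartheta_k-\theta_k)|\lesssim h_T^{2-m}\|\nabla^2\theta_k\|_{L_\infty(T)}$ on $T$, and (iii) follows from $\dist(z_k,T)\gtrsim h_{z_k}+h_T$. If $z_k\in T$, the degrees of freedom of order $m$ are $\lesssim h_T^{-m}$, and (iii) follows by scaling.
\end{proof}

\begin{lemma}\label{lem:edge}
There is a linear map $L_E$ from $\bbR^{10}$ to data on $E$ with the following property. For either subdomain $\D_j$ adjacent to $E$ and every $w\in W_j$, there is $u\in W_{j,E}$ such that
\begin{gather}
 \gamma_Eu=\gamma_Ew-L_E\jet_Ew,\label{eq:edge1}\\
 |u|_j\lesssim\Lambda|w|_j,\qquad
 \|\delta_eu\|_{L_2(e)}\lesssim\|\delta_ew\|_{L_2(e)}\quad\text{for every edge }e\subset\overline\D_j.\label{eq:edge2}
\end{gather}
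In particular, $b_j(u,u)\lesssim\Lambda^2b_j(w,w)$.
\end{lemma}

\begin{proof}
Let $e_k$ be the edge of $E$ at $z_k$; the case $e_1=e_2$ is allowed. Let $\ell_k$ be the linear function of Lemma~\ref{lem:hardy} for $e_k$ and $z_k$. It depends only on $\jet_Ew$.

\emph{Step 1: the cutoff.} Apply Lemma~\ref{lem:reduce} to
\[
 Y=\vartheta_1(w-\ell_1)+\vartheta_2(w-\ell_2),
\]
and call the result $y_0$. Its data vanish on the edges of $\p\D_j$ outside $E$. By \eqref{eq:prod} we have $\delta_ey_0=\pi_1((\vartheta_1+\vartheta_2)\delta_ew)$. Lemma~\ref{lem:1d} then gives $\|\delta_ey_0\|_{L_2(e)}\lesssim\|\delta_ew\|_{L_2(e)}$ on every edge. The product rule, Lemma~\ref{lem:cutoff}(iii) and \eqref{eq:hardy} bound the broken $H^2$ seminorm of $Y$ by $C\Lambda|w|_j$. Hence $|y_0|_j\lesssim\Lambda|w|_j$.

\emph{Step 2: the second order corner data.} Let $m=\lfloor(p-2)/3\rfloor\approx p$, and define $\chi$ on $[0,1]$ by
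\[
 \chi(\sin^2\tau)=\cos^6\tau\,\Big(\frac{\sin m\tau}{m\sin\tau}\Big)^6 .
\]
This is a polynomial of degree $3m\le p-2$. It satisfies $\chi(0)=1$, has a triple zero at $1$, and obeys $0\le\chi(s)\le\min\{1,(m^2s)^{-3}\}$.

Fix $k$ and put $e=e_k$. Let $t$ be arc length on $e$ measured from $z_k$, and write $(d_0,d_1)=\gamma_e(w-\ell_k)$. Define
\[
 \bs_k=\big(\tfrac12d_0''(z_k)\,t^2,\ d_1'(z_k)\,t\big)\,\chi(t/|e|)\in\PP_p(e)\times\PP_{p-1}(e),
\]
and extend $\bs_k$ by zero to the other edges of $E$. These data depend only on $\jet_Ew$. They have the jet of $\gamma_e(w-\ell_k)$ at $z_k$ and the zero jet at the other end of $e$.

The bound on $\chi$ gives $\|t^i\chi(t/|e|)\|_{L_2(e)}\lesssim\sigma_e^{-i-1/2}$ for $i=1,2$. By \eqref{eq:inv},
\begin{equation}\label{eq:peak}
 \|\bs_k\|_*\lesssim\sigma_e^{-1}\big(|d_0''(z_k)|+|d_1'(z_k)|\big)\lesssim\|\gamma_e(w-\ell_k)\|_* .
\end{equation}

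\emph{Step 3: the end edges.} Put $\bc_k=\gamma_e(\omega_k(w-\ell_k))$. By the definition of $\omega_k$, the data $\bc_k$ and $\bs_k$ have the same jets at both ends of $e$. The norm $\|\cdot\|_*$ is submultiplicative, and
\[
 \|\omega_k\|_*+|e|\,\|\nabla\omega_k\|_*\lesssim1,\qquad\|d_0\|_*\lesssim|e|\,\|d_0'\|_{L_\infty(e)} .
\]
Hence $\|\bc_k\|_*\lesssim\|\gamma_e(w-\ell_k)\|_*$. Using Lemma~\ref{lem:1d}, \eqref{eq:log2}, \eqref{eq:peak} and \eqref{eq:endedge}, we find
\[
 \|\pi\bc_k-\bs_k\|_{00}\le\|\pi\bc_k-\bc_k\|_{00}+\|\bc_k-\bs_k\|_{00}
 \lesssim(\ln p)^{1/2}\|\gamma_e(w-\ell_k)\|_*\lesssim(\ln p)\,|w|_j .
\]
The data $\pi\bc_k-\bs_k$ have zero jets at both ends. On the triangle of $\D_j$ that contains $e$, apply Lemma~\ref{lem:lift} with $U=0$, with these data on $e$, and with zero data on the other two edges. Extend the result by zero. We obtain a $C^1$ function $y_k\in X_j^p$ with no defects and $|y_k|_j\lesssim(\ln p)|w|_j$.

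\emph{Step 4: summation.} The sum $u=y_0+y_1+y_2$ satisfies \eqref{eq:edge2}. Its data vanish outside $E$, and its defect vanishes on every edge where that of $w$ does. So $u\in W_{j,E}$. The function $\omega_k$ has zero data on the edges of $E$ other than $e_k$. By Lemma~\ref{lem:cutoff}(i), on each edge $e\subset E$,
\begin{align*}
 \gamma_eu&=\sum_{k=1}^2\Big(\pi\gamma_e\big((\vartheta_k+\omega_k)(w-\ell_k)\big)-\bs_k\Big)\\
 &=\gamma_ew-\sum_{k=1}^2\Big(\pi\gamma_e\big((\vartheta_k+\omega_k)\ell_k\big)+\bs_k\Big).
\end{align*}
The last sum is a linear function of $\jet_Ew$, and this function is the same for the two sides of $E$. We take it as $L_E$.
\end{proof}

\begin{theorem}\label{thm:main}
Let the subdomains be Jordan domains that satisfy {\rm(A)}, let $\rho$ be constant on each of them, and let $\eta_e\ge\eta_*$ on every edge. Then $\lambda_{\min}(BA_h)\ge1/2$, and
\[
 \kappa(BA_h)\le
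 \begin{cases}
  C\Lambda^2&\text{if }p\ge5\text{ and }\eta_e\in[\eta_*,\infty],\\[2pt]
  C\Lambda^2\max_e\eta_e&\text{if }p\in\{2,3,4\}\text{ and }\eta_e\in[\eta_*,\infty).
 \end{cases}
\]
The constant $C$ depends only on $K$ and the smallest angle of $\Th$.
\end{theorem}

\begin{proof}
Let $p\ge5$, $w\in\widetilde W$ and $E\subset\p\D_i\cap\p\D_j$. Apply Lemma~\ref{lem:edge} to $w_i$ and to $w_j$. Since $\jet_Ew_i=\jet_Ew_j$, the two results form an admissible pair. Thus $C_Ew$ is well defined, and
\begin{equation}\label{eq:CE}
 b(C_Ew,C_Ew)\lesssim\Lambda^2\big(b_i(w_i,w_i)+b_j(w_j,w_j)\big).
\end{equation}
Each subdomain has at most $K$ interface arcs. So \eqref{eq:equiv} and Lemma~\ref{lem:hybrid} give
\[
 a_h(Rw,Rw)\le3\,b(P_\Gamma w,P_\Gamma w)\lesssim\Lambda^2b(w,w).
\]
By \eqref{eq:eig}, $\lambda_{\max}(BA_h)\lesssim\Lambda^2$.

Let $p\le4$. Regard $w_i$ and $w_j$ as pairs of degree five, and apply Lemma~\ref{lem:edge} in that degree. Then apply the map $I:X_j^5\to X_j^p$ that takes the Lagrange interpolant of the function and the $L_2$ projection of the slope. It acts on the boundary data edge by edge and fixes data of degree $p$, so the resulting pair is admissible. The standard interpolation estimates give $|Iu|_j\lesssim|u|_j$. Since $b_j(Iu,Iu)\le\rho_j|Iu|_j^2\max_e\eta_e$, we obtain \eqref{eq:CE}, and hence the bound on $\lambda_{\max}$, with the extra factor $\max_e\eta_e$.

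Finally, $R=\Pi$ on $\widehat W$. By Lemma~\ref{lem:hybrid} and \eqref{eq:equiv}, every $v\in V_h$ equals $Rw$ for some $w$ with $b(w,w)\le2a_h(v,v)$. Hence $\lambda_{\min}(BA_h)\ge1/2$.
\end{proof}

\begin{remark}
Let $p\ge5$ and let all penalties be infinite. If each subdomain is one triangle, Theorem~\ref{thm:main} gives the bound $C\ln^2p$ for the full $C^1$ space on any shape regular mesh. If $\rho=1$ and $\D$ is simply connected, the curl maps this space isometrically onto the divergence-free Scott--Vogelius velocities of degree $p-1$, equipped with the $H^1$ seminorm. The theorem therefore also applies to the Stokes problem posed on these velocities, with a bound that does not involve the inf-sup constant.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

We consider two configurations, both with $\rho=1$ and $\eta_e=\eta$ on all edges.

In \emph{Configuration I}, $\D=(-1,1)^2$, and $\D_1,\dots,\D_4$ are its quadrants in the usual order. The first quadrant is divided into squares of side $h=2^{-k}$, which are cut along the lines $x+y=\text{const}$. The mesh is reflected into the other quadrants. Here $\Lambda\approx1+\ln(p/h)$.

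In \emph{Configuration II}, $\D=(-3,3)\times(-6,12)$ is divided into three squares $\D_1,\D_2,\D_3$, numbered upward. The mesh is the \emph{three-direction mesh}, formed by the lines on which $x$, $y$ or $x-y$ is an integer.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following hold.
\begin{enumerate}
\item[(a)] In Configuration I, $\kappa(BA_h)\ge c\Lambda^2$ for all $h$, all $p\ge5$ and all $\eta\in[\eta_*,\infty]$.
\item[(b)] In Configuration II, $\kappa(BA_h)\ge c\eta$ for $p\in\{2,3,4\}$ and all $\eta\in[\eta_*,\infty)$.
\end{enumerate}
\end{theorem}

Part (a) uses logarithmic test functions, as do the lower bounds in \cite{BS00}. Part (b) rests on a conservation law. A related defect of the same mesh, its loss of approximation order in low degree, was studied by de Boor and Jia \cite{dBJ}.

\begin{lemma}\label{lem:flux}
Let $u$ be a $C^1$ piecewise quartic with bounded support on the three-direction mesh of the closed upper or lower half plane. Then
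\[
 \sum_{k\in\mathbb Z}\big[(u_{xx}+2u_{xy})(k+,0)+(u_{xx}+2u_{xy})(k-,0)\big]=0 .
\]
\end{lemma}

\begin{proof}
The map $(x,y)\mapsto(-x,-y)$ reduces the second case to the first. Let $\xi_0=(1,0)$, $\xi_1=(1,1)$, $\xi_2=(0,1)$ and $\xi_{i+3}=-\xi_i$, with indices modulo $6$. Then $\xi_i=\xi_{i-1}+\xi_{i+1}$. At a vertex $z$ put
\[
 Q_i(z)=(\p_{\xi_i}^2u+6\,\p_{\xi_i}u+12\,u)(z),
\]
where the derivatives are taken along the edge from $z$ to $z+\xi_i$. Every quartic $g$ satisfies
\[
 g''(0)+6g'(0)+12g(0)=g''(1)-6g'(1)+12g(1),
\]
so $Q_i(z)=Q_{i+3}(z+\xi_i)$. Sum $(-1)^iQ_i(z)$ over all vertices and all edges at them, giving weight $1/2$ to the edges on the axis. The two ends of each edge cancel, and the total is zero.

Now collect the terms at one vertex. Let $m_i=\p_{\xi_i}\p_{\xi_{i+1}}u(z)$, computed in the triangle between $\xi_i$ and $\xi_{i+1}$. Since $\nabla u$ is continuous, $\p_{\xi_i}^2u(z)=m_{i-1}+m_i$ for each edge not on the axis. Hence an interior vertex contributes zero. At $z=(k,0)$ the terms of order zero and one cancel in $\frac12Q_0-Q_1+Q_2-\frac12Q_3$. What remains is
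\[
 \tfrac12u_{xx}(k+,0)-m_0+m_2-\tfrac12u_{xx}(k-,0),
\]
where $m_0=(u_{xx}+u_{xy})(k+,0)$ and $m_2=-u_{xy}(k-,0)$. This is $-1/2$ times the $k$th term of the asserted sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first bound $\lambda_{\min}$ from above. Suppose that $0\ne v^\circ\in V_h$ vanishes, together with its gradient, on all subdomain boundaries. Let $w^\circ=(v^\circ,0)\in\widehat W$. The minimality of $C_Ew$ gives $b(C_Ew,w^\circ)=0$ for all $w\in\widetilde W$. If $Rw=v^\circ$, then
\[
 b(w,w^\circ)=b(P_\Gamma w,w^\circ)=\|v^\circ\|_h^2=b(w^\circ,w^\circ),
\]
and so $b(w,w)\ge\|v^\circ\|_h^2$. By \eqref{eq:eig} and \eqref{eq:equiv}, $\lambda_{\min}(BA_h)\le3/2$.

In (b) a hat function serves as $v^\circ$. In (a) we may assume that $N=\max\{p,1/h\}$ is large, and then a squared cubic bubble or an Argyris basis function serves. It remains to bound $\lambda_{\max}$ from below.

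\medskip
(a) For $s\ge0$ let $\zeta_n(s)=(1+ns)(1-s)_+^n$. Put $n_i=2^{i+2}$, and let $M\approx\ln N$ be the largest integer with $n_{2M}+2\le N$. On the first quadrant define, with $s=x+y$,
\[
 \phi=\sum_{i=1}^M(\zeta_{n_i}-\zeta_{n_{i+M}}),\qquad V(x,y)=x\phi(s)-xy\,\phi'(s).
\]
The function $V$ is $C^2$. It is a polynomial of degree at most $N$ for $s\le1$ and vanishes for $s\ge1$. It satisfies $V=O(s^3)$ at the origin and $V_y=0$ on $y=0$.

From $|\zeta_n'|+s|\zeta_n''|+s^2|\zeta_n'''|\lesssim ne^{-ns/4}$ for $n\ge8$ we get $|\nabla^2V|\lesssim\min\{N,1/s\}$. From $|\zeta_n(s)-1|\lesssim ns$ and $\zeta_n(s)\lesssim1/(ns)$ we get
\begin{equation}\label{eq:phi}
 \phi(2^{-m})=m+O(1)\qquad(0\le m\le M).
\end{equation}

If $N=p$, put $\tau=h$ and $v_1=hV(\cdot/h)$. Otherwise put $\tau=1$, and let $v_1$ be the Argyris quintic interpolating $V$. Let $w$ equal $(v_1,\p_nv_1)$ on $\D_1$ and zero elsewhere. It has zero corner jets and no defects. Thus $w\in\widetilde W$ and $b(w,w)\lesssim\ln N$.

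The function $v=Rw$ vanishes on $\D_3$. On $E=[0,1]\times\{0\}$ the slope of $w$ is zero. Reflection in $E$, followed by a change of sign, therefore preserves both \eqref{eq:adm} and the energy. By uniqueness of the minimizer, the two components of $C_Ew$ have opposite values on $E$. Hence $v=v_1/2$ on $E$.

For almost every $t\in(h/p^2,1)$, follow $v_x$ from $\D_3$ to $(t,0)$ along the quarter circle $\Sigma_t\subset\overline\D_4$ of radius $t$. It meets the edges in $\lesssim1+t/h$ points, and $|\jump{v_x}|\le|\jump{\p_nv}|$ at these points. Therefore
\[
 \frac{|v_x(t,0)|^2}{t}\lesssim\int_{\Sigma_t}|\nabla^2v|^2\,ds+\frac{p^2}{h}\sum_{\text{crossings}}\jump{\p_nv}^2 .
\]
Integration in $t$ gives $\int_{h/p^2}^1|v_x(t,0)|^2t^{-1}dt\lesssim\|v\|_h^2$.

Let $t_m=\tau2^{-m}$ for $0\le m\le M$. Then $t_m\ge h/p^2$ and $v(t_m,0)=\frac12t_m\phi(2^{-m})$. The Cauchy--Schwarz inequality on each interval $(t_m,t_{m-1})$ and \eqref{eq:phi} yield
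\[
 \|v\|_h^2\gtrsim\sum_{m=1}^M\big(2\phi(2^{1-m})-\phi(2^{-m})\big)^2\gtrsim M^3 .
\]
By \eqref{eq:eig}, $\lambda_{\max}(BA_h)\gtrsim\ln^2N\approx\Lambda^2$.

\medskip
(b) Choose $C^1$ splines $F(x)$ and $G(x)$ with integer knots, of degrees $p$ and $4-p$, as follows.
\begin{itemize}
\item For $p=4$, let $F=x^2(1-|x|)_+^2$ and $G=1$.
\item For $p=3$, let $F=x(1-|x|)_+^2$ and $G=x$.
\item For $p=2$, let $F=G$ be the sum of the two quadratic B-splines supported in $[-2,2]$.
\end{itemize}
In each case $F$ is even or odd. The piecewise constant fourth derivative of $g=FG$ is nonnegative and not identically zero. The error formula for the trapezoidal rule and $\int g''=0$ give
\begin{equation}\label{eq:trap}
 \sum_k\big(g''(k+)+g''(k-)\big)=\tfrac16\sum_kg''''(k+\tfrac12)>0 .
\end{equation}

Let $w$ equal $(F(x),0)$ on $\D_2$ and zero elsewhere. It has zero corner jets and no defects, so $w\in\widetilde W$ and $b(w,w)\approx1$. Let $E$ and $E'$ be the lower and upper sides of $\D_2$. Write $C_Ew=(u_1,u_2)$ and $C_{E'}w=(u_2',u_3)$.

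No admissible pair for $E$ is free of defects. Such a pair, extended by zero and multiplied by $G$, would give $C^1$ piecewise quartics on the two half planes whose data on the axis differ by $(g,0)$. Lemma~\ref{lem:flux} would then contradict \eqref{eq:trap}. The sum of the squared defects attains its minimum on the finite-dimensional affine space of admissible pairs. This minimum is positive and does not depend on $\eta$. Thus $b(C_Ew,C_Ew)\gtrsim\eta$.

The half turn about the midpoint of $E$ preserves the mesh and maps $F$ to $\pm F$. By uniqueness of the minimizer, it maps $u_1$ to $\pm u_2$. Hence $b_1(u_1,u_1)\gtrsim\eta$. In the same way, the half turn about the midpoint of $E'$ maps $u_3$ to $\pm u_2'$.

Let $v=Rw$. Since $P_\Gamma w=-u_1$ on $\D_1$, every term of $b_1(u_1,u_1)$ occurs in $\|v\|_h^2$, except the defects on $E$. Adding one polynomial to both slopes on an edge $e\subset E$ preserves admissibility. So minimality gives $\delta_eu_1+\delta_eu_2=0$. Subtracting the two defects of $P_\Gamma w$ on $e$, we obtain
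\[
 2\,\delta_eu_1=\delta_eu_2'\pm\jump{\p_nv}.
\]
By the second symmetry, the $L_2$ norm of the defect of $u_2'$ on $E$ equals that of $\p_nv$ on the top side of $\D$. So the defects on $E$ are also controlled by $\|v\|_h$. We conclude that $\|v\|_h^2\gtrsim b_1(u_1,u_1)\gtrsim\eta$, and \eqref{eq:eig} gives $\lambda_{\max}(BA_h)\gtrsim\eta$.
\end{proof}

\begin{remark}
Part (b) concerns the primal variables of Section~\ref{sec:bddc}. We do not know whether a bounded number of additional constraints per interface arc can remove the dependence on the penalty for $p=3$ or $p=4$ on all shape regular meshes.
\end{remark}

\end{document}
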